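\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Diminishing Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Ma and Klabjan that diminishing
batch normalization (DBN) drives the gradient of a two-layer network to zero.
The proof follows the objective at the current normalization parameters and
rests on two one-step inequalities. It needs neither a comparison with a
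limiting objective nor a crossing argument, and it invokes nothing beyond
calculus. Its hypotheses are weaker than the original ones. In particular, the
averaging weights only have to be summable, and the stepsizes need not be
square summable.
\end{abstract}

\section{Introduction}

Batch normalization (BN), due to \citet{IS}, standardizes the hidden units of a
network by statistics of the data. In the DBN algorithm of \citet{MK}, these
statistics are replaced by moving averages with diminishing weights. Each
iteration therefore changes the function on which the next gradient step is
taken. The main result of Ma and Klabjan, their Theorem~11, is that the
gradient nevertheless tends to zero.

Their proof compares the run with gradient descent at the limit of the BN
parameters. It derives a rate of convergence to that limit, carries the
resulting errors through the objective and the gradient, and excludes
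oscillation of the gradient norm by a crossing argument. It uses four
intermediate results in the main text and fourteen more in the appendix.

In this paper, we work with the gradient that the algorithm actually computes.
Let $G_m$ be its norm at iteration $m$, let $\eta^{(m)}$ be the stepsize, and
let $\delta_m$ be the distance moved by the BN parameters. For a nonnegative
potential $V_m$, a Lipschitz constant $L$ and all large $m$, we show that
\[
V_{m+1}\le(1+\delta_m)V_m-\tfrac12\eta^{(m)}G_m^2,
\qquad
G_m^2-G_{m+1}^2\le 2L\bigl(\eta^{(m)}G_m^2+\delta_mG_m\bigr).
\]
The $\delta_m$ are summable, so the first inequality makes the right-hand side
of the second summable. The second then bounds $G_m^2$ by the tail of a
convergent series.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the full convergence theorem for DBN by the argument above.
\item We reduce the conditions on the averaging weights to
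$\sum_m\alpha^{(m)}<\infty$. This admits $\alpha^{(m)}=1/m^2$, which Ma and
Klabjan test numerically but which their theorem excludes.
\item Their boundedness assumption does not mention the scale and shift
parameters, although their proof uses a bound on them. Our potential supplies
this bound.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and the origin of the ideas we
use. Section~\ref{sec:model} recalls the network and the algorithm, and
Section~\ref{sec:general} states the results. Complete proofs are in
Appendix~A.

\section{Literature Review}
\label{sec:lit}

The closest work is \citet{MK}, from which we take the model, the algorithm and
the theorem. We are not aware of another proof of that theorem. \citet{ALL} and
\citet{CLS} analyze BN when the gradient is also taken through the statistics.
\citet{LL} use moving averages to approximate such a gradient, and they bound
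averages of squared gradient norms. These results concern different algorithms.

For nonconvex objectives, a descent inequality typically gives only
$\liminf_m G_m=0$. \citet{BT} obtain the full limit by studying crossings of an
interval, and Ma and Klabjan adapt that argument. One could instead try to
freeze the BN parameters at their limit and quote the deterministic theorem of
Bertsekas and Tsitsiklis. However, that theorem requires errors of the order of
the stepsize and allows the objective to tend to $-\infty$, and quoting it
leaves the crossing argument inside the citation. Another standard route is the
lemma on sequences of \citet{AIS}, extended by \citet{Or}. We use neither.

Our ingredients have precedents. Controlling the increments of the squared
gradient norm is an idea found in \citet{Bo} and
\citet[Corollary~4.12]{BCN}, where stochastic gradients are treated under
higher-order smoothness. For full gradients a Lipschitz gradient suffices. The
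recursion for $V_m$ is a deterministic instance of that of \citet{RS}. The view
of running means as defining a time-varying objective also appears in
\citet[Appendix~H]{DA}. Finally, \citet{DHL} show that gradient flow conserves
the difference of the squared norms of adjacent homogeneous layers, and they use
a discrete version to bound the iterates in matrix factorization. Our potential
is the objective plus a multiple of such a difference, up to a constant. What we
contribute is the combination of these ideas into a short proof for DBN.

\section{Model and Algorithm}
\label{sec:model}

All norms and inner products are Euclidean, with matrices read as vectors. The
network has two layers of width $D$ and an activation function $a(\cdot)$ that
acts coordinatewise. Gradient steps act on $\theta=(W_1,W_2,u)$, where $W_1$
and $W_2$ are the weight matrices and $u=(\beta,\gamma)\in\R^{2D}$ collects the
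shifts and scales. The BN parameters are $\lambda=(\mu,\sigma)\in\R^{2D}$. For
an input $X$ and a fixed $\epsilon_B>0$, hidden unit $j$ and its normalized
value are
\[
z_j(X:\theta)=a(W_{1,j,\cdot}X),
\qquad
y_j(X:\theta,\lambda)
=\gamma_j\,\frac{z_j(X:\theta)-\mu_j}{\sigma_j+\epsilon_B}+\beta_j .
\]
Given data $X_1,\dots,X_N$ and losses $l_1,\dots,l_N$, the objective is
\[
\bar f(\theta,\lambda)=\sum_{i=1}^N f_i(\theta,\lambda),
\qquad
f_i(\theta,\lambda)=l_i\bigl(a(W_2\,y(X_i:\theta,\lambda))\bigr).
\]
The symbol $\nabla$ denotes the gradient in $\theta$ with $\lambda$ held fixed.

The structural fact we need is that $W_2y$ is bilinear in
$(W_2,u)$.\footnote{One display in \citet{MK} places $\mu_j$ inside the
activation. Bilinearity, and hence our proof, holds for that variant too.}
In particular, $\bar f$ equals the constant $\sum_i l_i(a(0))$ whenever $W_2=0$
or $u=0$. Subtracting a constant changes no gradient, so we take this constant
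to be zero.

\subsection{Algorithm}

Let $S(\theta)\in\R^{2D}$ list the means and the standard deviations of the
hidden units over the data, namely
\[
\bar z_j=\frac1N\sum_{i=1}^N z_j(X_i:\theta)
\quad\text{and}\quad
\Bigl(\frac1N\sum_{i=1}^N\bigl(z_j(X_i:\theta)-\bar z_j\bigr)^2\Bigr)^{1/2},
\qquad j=1,\dots,D.
\]
DBN uses stepsizes $\eta^{(m)}\ge0$ and averaging weights $\alpha^{(m)}\ge0$.

\begin{algorithm}[H]
\caption{DBN \citep{MK}}
\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta^{(1)}$ and $\lambda^{(1)}$
\For{$m=1,2,\dots$}
\State $\theta^{(m+1)}:=\theta^{(m)}
        -\eta^{(m)}\nabla\bar f(\theta^{(m)},\lambda^{(m)})$
\State $\lambda^{(m+1)}:=\lambda^{(m)}
        +\alpha^{(m+1)}\bigl(S(\theta^{(m+1)})-\lambda^{(m)}\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The run is understood to be well defined, that is, no denominator
$\sigma_j+\epsilon_B$ vanishes. This is automatic if $\sigma^{(1)}\ge0$ and all
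$\alpha^{(m)}\le1$. Throughout, we write
\[
G_m=\norm{\nabla\bar f(\theta^{(m)},\lambda^{(m)})},
\qquad
\delta_m=\norm{\lambda^{(m+1)}-\lambda^{(m)}}.
\]

\section{General Case}
\label{sec:general}

The objective is not assumed to be convex or bounded below.

\subsection{Assumptions}

\begin{assumption}[Lipschitz gradient]
\label{as:lip}
There are a convex set $\Theta$ containing $0$ and every $\theta^{(m)}$, a set
$\Lambda$ containing every $\lambda^{(m)}$, and a constant $L>0$ such that
$\bar f$ is differentiable in $\theta$ at each point of $\Theta\times\Lambda$
and
\[
\norm{\nabla\bar f(\theta',\lambda')-\nabla\bar f(\theta,\lambda)}
\le L\bigl(\norm{\theta'-\theta}+\norm{\lambda'-\lambda}\bigr)
\qquad
\text{for all }\theta,\theta'\in\Theta,\ \lambda,\lambda'\in\Lambda.
\]
\end{assumption}

\begin{assumption}[bounded weights and BN parameters]
\label{as:bdd}
There is a constant $M$ that bounds $\norm{W_1^{(m)}}$, $\norm{W_2^{(m)}}$ and
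$\norm{\lambda^{(m)}}$ for all $m$.
\end{assumption}

\begin{assumption}[stepsizes]
\label{as:step}
We have $\eta^{(m)}\to0$ and $\sum_m\eta^{(m)}=\infty$.
\end{assumption}

\begin{assumption}[growth of the activation]
\label{as:act}
There is a constant $k$ with $|a(x)|\le k|x|$ for all $x$.
\end{assumption}

Each of these follows from a hypothesis of \citet{MK}. Their Assumption~1 gives
ours on the whole parameter space, with $L$ equal to $N$ times their constant
$\bar L$. Their entrywise bounds in Assumption~2 give ours with a larger $M$.
Their Assumption~3 requires $\sum_m\eta^{(m)}=\infty$ and
$\sum_m(\eta^{(m)})^2<\infty$, and their Assumption~6 gives our
Assumption~\ref{as:act}. We do not need their Assumptions~4 and~5, which ask
for Lipschitz losses and a stationary point. The reason for allowing smaller
sets $\Theta$ and $\Lambda$ is explained at the end of the appendix.

\subsection{Convergence Analysis}

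The first step is that the BN parameters travel a finite distance.

\begin{lemma}
\label{lem:lambda}
Under Assumptions~\ref{as:bdd} and~\ref{as:act}, if
$\sum_m\alpha^{(m)}<\infty$, then $\sum_m\delta_m<\infty$. In particular,
$\lambda^{(m)}$ converges.
\end{lemma}

A finite total movement does not disturb the usual descent estimate.

\begin{lemma}
\label{lem:sum}
Under Assumptions~\ref{as:lip}--\ref{as:act}, if $\sum_m\alpha^{(m)}<\infty$,
then $\theta^{(m)}$ and $G_m$ are bounded and $\sum_m\eta^{(m)}G_m^2<\infty$.
\end{lemma}

These two facts lead directly to the main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:act}, if $\sum_m\alpha^{(m)}<\infty$,
then the iterates of Algorithm~\ref{alg} satisfy
\[
\lim_{m\to\infty}\norm{\nabla\bar f(\theta^{(m)},\lambda^{(m)})}^2=0 .
\]
\end{theorem}

Theorem~11 of \citet{MK} has the same conclusion under their Assumptions~1--6
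and the conditions
\begin{equation}
\label{eq:old}
\sum_{m=1}^\infty\sum_{i=m}^\infty\sum_{n=1}^{i}\alpha^{(i)}\eta^{(n)}<\infty,
\qquad
\sum_{m=1}^\infty\sum_{n=m}^\infty\alpha^{(n)}<\infty .
\end{equation}
The term $m=1$ of the second series is $\sum_n\alpha^{(n)}$, so
Theorem~\ref{thm:main} contains their theorem.

For example, let $\eta^{(m)}=m^{-p}$ and $\alpha^{(m)}=m^{-h}$. The first
series in \eqref{eq:old} equals $\sum_i i^{1-h}\sum_{n\le i}n^{-p}$, so their
hypotheses amount to $1/2<p\le1$ and $h>3-p$. Theorem~\ref{thm:main} applies
whenever $0<p\le1$ and $h>1$.

\medskip
\noindent\textbf{Future Directions.}\quad
Like the original theorem, Theorem~\ref{thm:main} concerns full gradients and
stationarity in $\theta$ alone. It does not cover stochastic gradients, nor
nonsummable weights such as $\alpha^{(m)}=1/m$ or $\alpha^{(m)}=1$. The weights
enter the proof only through Lemma~\ref{lem:lambda}, so any other way of showing
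$\sum_m\delta_m<\infty$ would give the same conclusion.

\appendix
\section*{Appendix A: Proofs}

\subsection*{Preliminary Results}

\begin{proposition}
\label{prop}
Under Assumption~\ref{as:lip}, for all $\theta,\theta'\in\Theta$ and
$\lambda,\lambda'\in\Lambda$,
\begin{gather}
\bigl|\bar f(\theta',\lambda)-\bar f(\theta,\lambda)
 -\ip{\nabla\bar f(\theta,\lambda)}{\theta'-\theta}\bigr|
 \le\tfrac L2\norm{\theta'-\theta}^2,
\label{eq:taylor}\\
\norm{\nabla\bar f(\theta,\lambda)}\le L\norm\theta,
\qquad
\bar f(\theta,\lambda)\ge-\tfrac L2\norm\theta^2,
\label{eq:origin}\\
|\bar f(\theta,\lambda')-\bar f(\theta,\lambda)|
 \le L\norm\theta\,\norm{\lambda'-\lambda},
\label{eq:drift}\\
\ip{u}{\nabla_u\bar f(\theta,\lambda)}
 =\ip{W_2}{\nabla_{W_2}\bar f(\theta,\lambda)}.
\label{eq:balance}
\end{gather}
\end{proposition}

\begin{proof}
With $d=\theta'-\theta$, the left-hand side of \eqref{eq:taylor} is
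\[
\Bigl|\int_0^1\ip{\nabla\bar f(\theta+td,\lambda)
 -\nabla\bar f(\theta,\lambda)}{d}\,dt\Bigr|
\le\int_0^1Lt\norm d^2\,dt=\tfrac L2\norm d^2 .
\]
On each coordinate axis of $\theta$ we have $W_2=0$ or $u=0$, and hence
$\bar f=0$. Thus $\bar f(0,\lambda)=0$ and $\nabla\bar f(0,\lambda)=0$, so
Assumption~\ref{as:lip} and \eqref{eq:taylor} give \eqref{eq:origin}. Applying
Assumption~\ref{as:lip} under the integral in
$\bar f(\theta,\lambda)=\int_0^1\ip{\nabla\bar f(t\theta,\lambda)}{\theta}\,dt$
gives \eqref{eq:drift}. Finally, by bilinearity, replacing $(W_2,u)$ with
$(W_2/c,cu)$ leaves $\bar f$ unchanged. Differentiating at $c=1$ gives
\eqref{eq:balance}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:lambda}}

Every $|z_j(X_i:\theta^{(m)})|$ is at most $Z=kM\max_i\norm{X_i}$. The mean and
the standard deviation of numbers in $[-Z,Z]$ also lie in $[-Z,Z]$. Therefore
\[
\delta_m=\alpha^{(m+1)}\norm{S(\theta^{(m+1)})-\lambda^{(m)}}
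\le\bigl(\sqrt{2D}\,Z+M\bigr)\alpha^{(m+1)},
\]
which is summable. \qed

\subsection*{Proof of Lemma~\ref{lem:sum}}

Define
\[
Q(\theta)=\norm u^2-\norm{W_2}^2+3M^2+1,
\qquad
V(\theta,\lambda)=\bar f(\theta,\lambda)+LQ(\theta),
\qquad
V_m=V(\theta^{(m)},\lambda^{(m)}).
\]
Since $\norm u^2-\norm{W_2}^2=\norm\theta^2-\norm{W_1}^2-2\norm{W_2}^2$,
Assumption~\ref{as:bdd} gives $Q(\theta^{(m)})\ge\norm{\theta^{(m)}}^2+1$. By
\eqref{eq:origin}, for every $m$ and every $\lambda\in\Lambda$,
\begin{equation}
\label{eq:lower}
V(\theta^{(m)},\lambda)\ge\tfrac L2\norm{\theta^{(m)}}^2+L
\ge L\norm{\theta^{(m)}}\ge G_m .
\end{equation}

Choose $m_0$ such that $\eta^{(m)}\le1/(3L)$ for all $m\ge m_0$, and consider
such an $m$. When we expand $Q(\theta^{(m+1)})$ in powers of $\eta^{(m)}$, the
linear term vanishes by \eqref{eq:balance}. Hence
$Q(\theta^{(m+1)})\le Q(\theta^{(m)})+(\eta^{(m)}G_m)^2$. Together with
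\eqref{eq:taylor}, this shows that the gradient step satisfies
\[
V(\theta^{(m+1)},\lambda^{(m)})
\le V_m-\eta^{(m)}G_m^2+\tfrac{3L}{2}(\eta^{(m)}G_m)^2
\le V_m-\tfrac12\eta^{(m)}G_m^2 .
\]
By \eqref{eq:drift} and \eqref{eq:lower}, the update of $\lambda$ then
increases $V$ by at most
\[
L\norm{\theta^{(m+1)}}\,\delta_m
\le\delta_mV(\theta^{(m+1)},\lambda^{(m)})\le\delta_mV_m .
\]
Adding the two estimates, we obtain
\begin{equation}
\label{eq:descent}
V_{m+1}\le(1+\delta_m)V_m-\tfrac12\eta^{(m)}G_m^2 .
\end{equation}
Thus $V_m\le B:=V_{m_0}\exp(\sum_n\delta_n)$ for all $m\ge m_0$, and $B$ is
finite by Lemma~\ref{lem:lambda}. By \eqref{eq:lower}, $\theta^{(m)}$ and $G_m$
are bounded. Summing \eqref{eq:descent} and using $V_m\ge0$ yields
$\frac12\sum_{m\ge m_0}\eta^{(m)}G_m^2\le V_{m_0}+B\sum_m\delta_m<\infty$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{as:lip} gives $|G_n-G_{n+1}|\le L(\eta^{(n)}G_n+\delta_n)$.
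Since $x^2-y^2\le2x(x-y)$ for all real $x$ and $y$,
\[
G_n^2-G_{n+1}^2\le r_n:=2L\bigl(\eta^{(n)}G_n^2+\delta_nG_n\bigr).
\]
The $r_n$ are nonnegative, and they are summable by Lemmas~\ref{lem:lambda}
and~\ref{lem:sum}. Telescoping gives $G_m^2\le G_q^2+\sum_{n\ge m}r_n$ for all
$q>m$. Moreover $\inf_{q>m}G_q=0$, because $\sum_q\eta^{(q)}$ diverges while
$\sum_q\eta^{(q)}G_q^2$ converges. Hence
\[
G_m^2\le\sum_{n\ge m}r_n,
\]
and the right-hand side tends to zero as $m\to\infty$. \qed

\subsection*{Discussion of the Assumptions}

The following two remarks are not used in the proofs.

First, $Q$ and \eqref{eq:balance} serve only to control $u$, which
Assumption~\ref{as:bdd} does not bound. If one grants
$\norm{\theta^{(m)}}\le R$, as the original proof does, then the constant
$R^2+1$ can replace $Q$. The potential is then the objective plus a constant.

Second, we allow smaller sets in Assumption~\ref{as:lip} because the global
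condition is degenerate for the network of Section~\ref{sec:model}. Suppose
that $\nabla f_i$ is $\bar L$-Lipschitz in $\lambda$ at all parameter values.
Integrating in $W_2$ from $W_2=0$ gives
\[
|f_i(\theta,\lambda')-f_i(\theta,\lambda)|
\le\bar L\norm{W_2}\,\norm{\lambda'-\lambda}.
\]
Replacing $(W_2,u)$ with $(W_2/c,cu)$ and letting $c\to\infty$ shows that $f_i$
does not depend on $\lambda$. When all $\gamma_j\ne0$, some choice of $\mu$
makes $y(X_i:\theta,\lambda)=0$, so by continuity $f_i$ is constant.
Assumption~\ref{as:lip} has no such defect. If $a$ and the $l_i$ are twice
continuously differentiable, it holds for every bounded run with
$\sigma^{(m)}\ge0$: take $\Theta$ to be a closed ball about the origin and
$\Lambda$ a compact box in $\R^D\times[0,\infty)^D$. Theorem~\ref{thm:main}
therefore covers both the original statement as written and its natural local
form.

\end{document}
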